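\documentclass{article}

\usepackage[left=1in, right=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tl}{\tilde{\ell}}
\DeclareMathOperator*{\opt}{opt}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asmpT}{Assumption~T}
\newtheorem*{asmpU}{Assumption~U}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{Exact Reduction of Finite Rational MDPs and Turn-Based Stochastic Games to MDPs with a Fixed Discount Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that finite Markov decision processes (MDPs) with rational transition rates can be reduced to discounted MDPs of polynomial size, with any rational discount factor in $(0,1)$ fixed in advance. This holds for total costs in transient models and for average costs with no recurrence assumption. The new transition probabilities do not depend on the costs. For all real costs, the original value is a fixed multiple of the difference of two discounted values, and in transient and unichain models optimal policies are recovered by restriction. The construction is randomized and takes polynomial time. Two-player turn-based stochastic games reduce in the same way to one-player discounted MDPs, whose size is quasi-polynomial in view of a recent algorithm for such games. These results follow from a characterization of the functions that have such representations of polynomial size. For games the subtraction cannot be avoided: exact reductions that use only nonnegative combinations of the costs can require exponential size, even with two players and an arbitrary discount factor.
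\end{abstract}

\section{Introduction}

This paper is concerned with the question of which undiscounted decision problems are discounted MDPs in disguise. Feinberg and Huang~\cite{fh} study two reductions. The Hoffman-Veinott (HV) transformation, which goes back to Veinott~\cite{veinott}, applies to transient total-cost MDPs. The HV-AG transformation, which builds on Ross~\cite{ross} and on the work of Akian and Gaubert~\cite{ag} on games, applies to average-cost MDPs having a state $\ell$ that is recurrent under all policies. Both are exact, and in both the new transition probabilities do not depend on the costs. If $\tv$ denotes the discounted value function and $\mu$ a suitable weight function, then the total cost $v$, the average cost $w$, and the relative value $h$ are given by
\begin{equation}\label{eq:old}
 v(x)=\mu(x)\tv(x),\qquad w=\tv(\ell),\qquad h(x)=\mu(x)[\tv(x)-\tv(\ell)].
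\end{equation}

A main motivation for these reductions is that MDPs with a fixed discount factor are especially well behaved. Howard's policy iteration algorithm solves them in a strongly polynomial number of steps; see Ye~\cite{ye}, Hansen et al.~\cite{hmz}, and Scherrer~\cite{scherrer}. However, the discount factor behind \eqref{eq:old} is $1-1/K$, where $K$ bounds the expected lifetime or the expected time to reach $\ell$. This constant can be exponential in the length of the input, and the state $\ell$ need not exist. Reductions based on Blackwell optimality need no such state, but their discount factors can also be exponentially close to one; see Andersson and Miltersen~\cite{am} and Grand-Cl\'ement and Petrik~\cite{gp}.

Theorems~\ref{thm:total} and~\ref{thm:average} remove both limitations for finite models with rational transition rates. Fix a rational $\beta\in(0,1)$, for example $\beta=1/2$. Every transient total-cost MDP can be embedded in a $\beta$-discounted MDP of polynomial size, with a reference state $\tl$ and a constant $\gamma>0$, so that
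\begin{equation}\label{eq:new}
 v(x)=\gamma[\tv(x)-\tv(\tl)]
\end{equation}
for all real cost functions. Each original cost is charged at one new state, all other costs are zero, and the optimal actions at the original states are unchanged. The optimal average cost of every MDP with transition probabilities has a representation of the same form, and in the unichain case optimal policies carry over as well.

The reduction also eliminates an opponent. The same statements hold for two-player turn-based stochastic games, although the discounted model still has one player. Its size is governed by the running time of any algorithm for discounted games. It is quasi-polynomial by the recent preprint~\cite{openai} (see also Soleymani and Farina~\cite{sf}), and any polynomial-time algorithm makes it polynomial. More generally, Corollary~\ref{cor:char} shows that a sequence of functions of the costs has polynomial-size representations of the form \eqref{eq:new} if and only if the functions are continuous and piecewise linear, have rational slopes of polynomial length, and can be evaluated at integer points by polynomial-size Boolean circuits.

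On the other hand, the subtraction in \eqref{eq:new}, which already occurs in the last formula of \eqref{eq:old}, is essential for games. Theorem~\ref{thm:lower} considers exact reductions in which the new costs are nonnegative combinations of the old ones and the value is read at one state. For a deterministic average-cost game with $3n+1$ states, every such reduction to a discounted game needs $2^n$ state-action pairs, whatever the discount factor. For transient games, and for games with a recurrent state, there are examples with $O(n)$ states in which the product of the size and the effective horizon is $\Omega(K/n^2)$ unless the size is at least $2^n$.

The results are structural, and no faster algorithm is claimed. The construction uses an algorithm for rational instances of the original problem, its size depends on the encoding length of the transition rates, and $\gamma$ may be exponential in that size. Simulations of Boolean circuits by MDPs are known from Papadimitriou and Tsitsiklis~\cite{pt}. The difficulty here is that one MDP must serve all real costs. Its values are continuous in the costs, so it cannot reliably read even one of their digits, and yet it must resolve arbitrarily close ties.

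The proof combines several known ideas. The costs are split into scales by the method of Frank and Tardos~\cite{ft}. Errors in reading digits are removed by taking a median over shifted grids, as in Lu et al.~\cite{lsyz}. The shifts are fixed by Adleman's argument~\cite{adleman}, in a form for real inputs similar to those of Cucker et al.~\cite{cucker} and Jukna~\cite{jukna}. Postponing subtractions to the last step is standard for circuits and neural networks; see Valiant~\cite{valiant} and Hertrich and Loho~\cite{hl}. The additional observations used here are that each scale contributes a term determined by that scale and the coarser ones, and that a discounted loop performs the exact division needed to evaluate this term. The lower bound adapts the fooling-set argument for set disjointness. Earlier lower bounds of a related kind concern networks that compute convex functions~\cite{hl} and value iteration on universal graphs~\cite{fgo}.

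Section~\ref{sec:model} introduces the models. The general transformation is developed in Section~\ref{sec:general}, and it is applied to total costs in Section~\ref{sec:total} and to average costs in Section~\ref{sec:average}. Section~\ref{sec:lower} contains the lower bounds.

\section{Model description}\label{sec:model}

A \emph{game} has a finite state space $\X$, nonempty finite action sets $A(x)$, transition rates $q(y|x,a)\ge0$, and one-step costs $c(x,a)$. Each state belongs either to a minimizer or to a maximizer, who selects the action there. An MDP is a game in which all states belong to the minimizer. Let $m$ be the number of state-action pairs, and regard $c$ as a variable vector in $\R^m$. The transition rates of the game to be reduced are rational, and $L\ge m$ is the binary encoding length of this game without its costs.

\subsection{Optimality criteria}

A \emph{policy} $\phi$ assigns an action $\phi(x)\in A(x)$ to each state. It consists of a part $\sigma$ for the minimizer and a part $\tau$ for the maximizer. Let $\F$ be the set of policies, and let $Q_\phi$ and $c_\phi$ be the transition matrix and the cost vector of $\phi$. The rates are \emph{stochastic} if $\sum_yq(y|x,a)=1$ for all $(x,a)$. In this case the $\alpha$-discounted and the average costs are
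\[
 v_\alpha^\phi:=\sum_{k=0}^\infty\alpha^kQ_\phi^kc_\phi,\qquad
 w^\phi:=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}Q_\phi^kc_\phi .
\]
For total costs the rates need not be stochastic, and their sums may exceed one.

\begin{asmpT}
The series $\sum_{k\ge0}Q_\phi^k$ converges for every $\phi\in\F$.
\end{asmpT}

Under this transience assumption the total cost is $v^\phi:=\sum_{k\ge0}Q_\phi^kc_\phi$. The \emph{value} is $v(x):=\min_\sigma\max_\tau v^{(\sigma,\tau)}(x)$, and $v_\alpha$ and $w$ are defined likewise. A policy is \emph{optimal} if it is a saddle point for every initial state. Optimal policies exist for discounted and average costs~\cite{shapley,ll}.

Suppose a positive function $\mu$ and a number $\alpha\in(0,1)$ satisfy $\sum_yq(y|x,a)\mu(y)\le\alpha\mu(x)$ for all $(x,a)$. The \emph{HV transformation} replaces the costs and rates by
\begin{equation}\label{eq:hv}
 \frac{c(x,a)}{\mu(x)}\qquad\text{and}\qquad\frac{q(y|x,a)\mu(y)}{\alpha\mu(x)},
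\end{equation}
and sends the remaining probability to a cost-free absorbing state. The $\alpha$-discounted cost of $\phi$ in the new model is $v^\phi/\mu$. Under Assumption~T the inequalities $\mu\ge1$ and $\mu(x)\ge1+\sum_yq(y|x,a)\mu(y)$ have a solution~\cite[Proposition~1]{fh}, so suitable $\mu$ and $\alpha$ can be found in polynomial time by linear programming. It follows that $v$ is the unique solution of
\begin{equation}\label{eq:toe}
 v(x)=\opt_{a\in A(x)}\Big[c(x,a)+\sum_yq(y|x,a)v(y)\Big],\qquad x\in\X,
\end{equation}
where $\opt$ is $\min$ or $\max$ according to the owner of $x$. If $A^*(x)$ is the set of actions attaining this optimum, then $\phi$ is optimal if and only if $\phi(x)\in A^*(x)$ for all $x$.

Let $T(N)\ge N$ be a nondecreasing, time-constructible bound on the time needed to compute the exact values of a discounted game whose encoding, including the costs and the discount factor, has length $N$. When the model to be reduced is an MDP, $T$ only has to cover MDPs.

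\begin{prp}\label{prp:T}
One can take $T(N)=N^{O(1)}$ for MDPs and $T(N)=2^{O(\log^2N)}$ for games.
\end{prp}
\begin{proof}
Discounted MDPs are solved by linear programming. For games we use the main theorem of~\cite{openai}. It states that the states of nonnegative value in a finite turn-based stochastic mean-payoff game, with integer payoffs and rational probabilities of total binary length $N$, can be found deterministically in $2^{O(\log^2(N+2))}$ bit operations. Given a discounted game and a state $x$, let the process restart at $x$ with probability $1-\alpha$ after each step. The average cost of every $\phi$ is then $(1-\alpha)v_\alpha^\phi(x)$. By shifting and scaling the costs, we can therefore compare $v_\alpha(x)$ with any rational number. Since $v_\alpha(x)$ is a rational number of polynomial length, bisection and continued fractions determine it.
\end{proof}

This is the only place where~\cite{openai} is used.

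\subsection{Discounted MDPs with terminal costs}

Throughout Sections~\ref{sec:general}--\ref{sec:average}, a rational discount factor $\beta\in(0,1)$ is fixed, and implicit constants may depend on it. A \emph{terminal-cost MDP} is a finite MDP with rational transition probabilities that has a cost-free absorbing state and $m$ distinguished terminal states. The $i$-th terminal state has one action, which costs $c_i$ and leads to the absorbing state. All other actions are cost-free, and nothing else depends on $c$. The optimal $\beta$-discounted cost from state $s$ is denoted by $\tv_c(s)$. The \emph{size} of such an MDP is its binary encoding length, including that of the accompanying constant $\gamma$.

\section{Piecewise linear functions}\label{sec:general}

For an integer $L\ge m$, call $f:\R^m\to\R$ \emph{$L$-piecewise linear} if it is continuous and, for every $c$, it satisfies $f(c)=g\cdot c/d$ for some $g\in\Z^m$ and $d\in\Z$ with $\|g\|_\infty\le2^L$ and $1\le d\le2^L$.

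\subsection{Transformation of programs}

A \emph{program} is a finite sequence of real variables, each of which is one of the following:
\begin{enumerate}[(a)]
\item an input $c_i$, where each input is listed once;
\item a linear combination of earlier variables with rational coefficients;
\item the minimum of two earlier variables;
\item the solution $t$ of
\begin{equation}\label{eq:loop}
 t=y_0+\sum_{i=1}^r\eta_i\min\{t,y_i\},
\end{equation}
where $y_0,\dots,y_r$ are earlier variables and the rationals $\eta_i\ge0$ satisfy $\sum_i\eta_i\le\beta^2/2$.
\end{enumerate}
The right-hand side of \eqref{eq:loop} is a contraction in $t$, so every variable is a well-defined function of $c$. Maxima are available because $\max\{y,y'\}=y+y'-\min\{y,y'\}$.

\begin{lem}\label{lem:program}
Given a program and variables $f_1,\dots,f_k$ of it, one can construct in polynomial time a terminal-cost MDP, states $s_0,\dots,s_k$, and a rational $\gamma>0$ such that
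\begin{equation}\label{eq:rep}
 f_i(c)=\gamma[\tv_c(s_i)-\tv_c(s_0)],\qquad c\in\R^m,\ i=1,\dots,k.
\end{equation}
\end{lem}
\begin{proof}
Call a program \emph{positive} if all coefficients in its steps of type (b) are nonnegative. We first write every variable $y$ as $y^+-y^-$, where $y^+$ and $y^-$ are variables of one positive program of polynomial length. This is immediate for types (a) and (b). For type (c),
\[
 \min\{y_1,y_2\}=\min\{y_1^++y_2^-,\ y_2^++y_1^-\}-(y_1^-+y_2^-).
\]
For type (d), let $\eta:=\sum_i\eta_i$ and $t^-:=(1-\eta)^{-1}y_0^-+\sum_{i=1}^ry_i^-$. Then $t^+:=t+t^-$ solves
\[
 t^+=[y_0+(1-\eta)t^-]+\sum_{i=1}^r\eta_i\min\{t^+,[y_i+t^-]\},
\]
and each expression in square brackets is a nonnegative combination of the variables $y_j^\pm$. Finally, append to the positive program the outputs $Y:=\sum_if_i^-$ and $f_i+Y=f_i^++\sum_{j\ne i}f_j^-$, $i=1,\dots,k$.

Now make each variable of the positive program a state. The inputs are the terminal states. A variable of type (b) has one action, whose transition rates are its coefficients. A variable of type (c) has two actions, each leading to one of its arguments with rate one. A variable $t$ as in \eqref{eq:loop} has one action, with rate one to $y_0$ and rate $\eta_i$ to a new state at which one chooses between $t$ and $y_i$. The variables then satisfy the total-cost optimality equation of this model.

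We choose weights with $\sum_{s'}q(s'|s,a)\mu(s')\le\beta\mu(s)$, following the order of the program. Inputs get weight one. For types (b) and (c), any sufficiently large integer will do. For type (d), take an integer $W\ge2\beta^{-1}\max_{0\le i\le r}\mu(y_i)$, and give weight $W$ to $t$ and weight $W/\beta$ to its new states. The inequality is clear at the new states, and at $t$ it holds because $\mu(y_0)+\eta W/\beta\le\beta W$. The $k+1$ outputs, which we name $s_0,\dots,s_k$, get a common weight $\gamma$. Each step increases the length of the largest weight by at most a fixed polynomial amount.

Apply \eqref{eq:hv} with $\alpha=\beta$. The variables divided by their weights satisfy the discounted optimality equation, and so they equal $\tv_c$. Thus $\gamma\tv_c(s_0)=Y$ and $\gamma\tv_c(s_i)=f_i+Y$.
\end{proof}

\subsection{Decomposition of the cost vector}

We use the following result of Lenstra, Lenstra, and Lov\'asz~\cite[Proposition~1.39]{lll}. There is a deterministic polynomial-time algorithm that, given a rational vector $\xi\in\R^m$ and a rational $\epsilon\in(0,1)$, finds $z\in\Z^m$ and $d\in\Z$ with $\|d\xi-z\|_\infty\le\epsilon$ and $1\le d\le2^{m(m+1)/4}\epsilon^{-m}$. Set
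\[
 B:=2m4^L,\qquad D:=2^{m^2}(4B)^m,\qquad p:=\lceil\log_2(4BD)\rceil,\qquad\delta:=\frac1{4m^2}.
\]
A \emph{seed} is a vector $\theta\in\{0,\delta,2\delta,\dots,1-\delta\}^m$. Given $c\in\R^m$ and a seed, let $c^1:=c$, and for $j=1,\dots,m$ let $\rho_j:=\|c^j\|_\infty$. If $\rho_j=0$, put $c^{j+1}:=0$. Otherwise, with scalars added to every coordinate, let
\begin{equation}\label{eq:round}
 k^j:=\big\lfloor2^p(c^j/\rho_j+1)+\theta_j\big\rfloor .
\end{equation}
Apply the above algorithm to $\xi=2^{-p}k^j-1$ and $\epsilon=1/(4B)$, call its output $(z^j,d_j)$, and put
\begin{equation}\label{eq:residual}
 c^{j+1}:=d_jc^j-\rho_jz^j .
\end{equation}
Let $J$ be the number of indices $j\le m$ with $\rho_j>0$. Define integer vectors $u^0:=0$ and $u^j:=(BD+1)u^{j-1}+z^j$ for $j\le J$. Apart from the shifted rounding \eqref{eq:round}, this is the procedure of Frank and Tardos~\cite{ft}.

\begin{lem}\label{lem:ft}
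For every $c$ and every seed, $\rho_1\ge\rho_2\ge\dots\ge\rho_m$ and $\|u^j\|_\infty\le(BD+1)^m$. Moreover, every $L$-piecewise linear function $f$ satisfies
\begin{equation}\label{eq:sum}
 f(c)=\sum_{j=1}^J\rho_jr_j,\qquad\text{where}\quad r_j:=\frac{f(u^j)-(BD+1)f(u^{j-1})}{d_1\cdots d_j}.
\end{equation}
\end{lem}
\begin{proof}
Let $j\le J$. Since $d_j\le D$ and $\|\xi-c^j/\rho_j\|_\infty\le2^{-p}$, we have $\|d_jc^j/\rho_j-z^j\|_\infty\le1/(2B)$. Hence $\|c^{j+1}\|_\infty\le\rho_j/(2B)$ and $\|z^j\|_\infty\le D$, which gives the first two claims. If a coordinate of $c^j$ equals $0$ or $\pm\rho_j$, then that coordinate of $d_jc^j/\rho_j$ is an integer, and therefore it agrees with that of $z^j$. So the support of $c^{j+1}$ is a proper subset of the support of $c^j$. Consequently $c^{J+1}=0$, and
\begin{equation}\label{eq:csum}
 c=\sum_{j=1}^J\frac{\rho_j}{d_1\cdots d_j}\,z^j .
\end{equation}

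Let $g\in\Z^m$ with $\|g\|_1\le B$. By \eqref{eq:residual}, $d_j\,g\cdot c^j=\rho_j\,g\cdot z^j+g\cdot c^{j+1}$, where $g\cdot z^j$ is an integer and $|g\cdot c^{j+1}|\le\rho_j/2$. Thus $g\cdot c$ has the sign of the first nonzero number among $g\cdot z^1,\dots,g\cdot z^J$, and it is zero if there is none. Since $|g\cdot z^i|\le BD$, the number $g\cdot u^j$ is related in the same way to $g\cdot z^1,\dots,g\cdot z^j$. It follows that
\begin{equation}\label{eq:sign}
 g\cdot c\ge0\quad\Longrightarrow\quad g\cdot u^j\ge0\ \text{ for } j=0,\dots,J.
\end{equation}

The hyperplanes orthogonal to the nonzero vectors $g$ of this kind divide $\R^m$ into open convex cones. Two distinct linear functions allowed in the definition of $f$ agree only on one of these hyperplanes. By continuity and connectedness, $f$ is linear on each cone and hence on its closure. Choose such a closed cone containing $c$, and let $\bar f$ be the linear function that equals $f$ there. By \eqref{eq:sign} this cone contains all the $u^j$, so $\bar f(z^j)=f(u^j)-(BD+1)f(u^{j-1})$. Applying $\bar f$ to \eqref{eq:csum} gives \eqref{eq:sum}.
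\end{proof}

The important feature of \eqref{eq:sum} is that $r_j$ depends only on $k^1,\dots,k^j$. Information found at a small scale never has to control a quantity at a larger scale.

Call a seed \emph{good} for $c$ if, for every $j\le J$, each coordinate of the vector rounded in \eqref{eq:round} has fractional part at most $1-\delta$.

\begin{lem}\label{lem:seeds}
There is an odd number $N=L^{O(1)}$ with the following property. If $N$ seeds are drawn independently and uniformly, then with probability at least $1-2^{-L}$ it is true for all $c\in\R^m$ simultaneously that more than half of the seeds are good for $c$.
\end{lem}
\begin{proof}
Fix $c$. The vector $c^j$ depends only on $\theta_1,\dots,\theta_{j-1}$, and each of its coordinates rules out at most one value of $\theta_j$. So a random seed fails to be good with probability at most $m^2\delta=1/4$. By Hoeffding's inequality, at least half of the $N$ seeds fail with probability at most $e^{-N/8}$.

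For a given seed, the procedure can be carried out, and goodness can be decided, by sign tests of two kinds. The first kind compares the numbers $\pm c^j_i$ in order to identify $\rho_j$. The second compares $\delta^{-1}[2^p(c^j_i+\rho_j)+\theta_j\rho_j]$ with $\nu\rho_j$ for integers $0\le\nu\le\delta^{-1}2^{p+2}$. Given the outcomes of the earlier tests, \eqref{eq:residual} shows that each $c^j_i$ is an integer linear form in $c$ whose coefficient vector has $1$-norm at most $(2D)^{j-1}$. So every test concerns an integer linear form with coefficients bounded by $C:=\delta^{-1}2^{p+4}(2D)^m$.

There are $H=(2C+1)^m$ such forms. Vectors $c$ on which all of them have the same signs have the same good seeds. Since $H$ linear forms on $\R^m$ have at most $\sum_{i\le m}2^i\binom Hi\le(2H+1)^m$ sign patterns, it suffices to choose $N$ with $(2H+1)^me^{-N/8}\le2^{-L}$.
\end{proof}

\subsection{Results}

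\begin{thm}\label{thm:general}
There is a polynomial $\pi$ for which the following holds. Let $f_1,\dots,f_k:\R^m\to\R$ be $L$-piecewise linear. Suppose a Boolean circuit of size $S$ computes their values, as fractions, at all integer vectors whose entries have at most $\pi(L)$ bits. Then there is a terminal-cost MDP of size $(kLS)^{O(1)}$ that satisfies \eqref{eq:rep}. Given $L$ and the circuit, a randomized algorithm constructs such an MDP in time $(kLS)^{O(1)}$ with probability at least $1-2^{-L}$.
\end{thm}
\begin{proof}
Choose $\pi$ so that the circuit applies to all vectors $u^j$ in Lemma~\ref{lem:ft}. Let $f$ be one of the functions. It suffices to construct, for each seed, a program of polynomial length that outputs $f(c)$ whenever the seed is good for $c$. Indeed, take these programs for $N$ seeds as in Lemma~\ref{lem:seeds}, and sort their outputs using $O(N^2)$ minima and maxima. The median equals $f(c)$ for all $c$. Doing this for each $f_i$ and applying Lemma~\ref{lem:program} proves the theorem.

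Let $\rho>0$ be a variable. A bit $b$ is \emph{stored at scale $\rho$} if $b\rho$ is a variable. A nonnegative integer is stored through its binary digits, and a signed integer as the difference of two nonnegative ones. A program can perform the following five operations.

\emph{Boolean operations.} Conjunction, disjunction, and negation are given by $\min$, $\max$, and $y\mapsto\rho-y$. So any Boolean circuit can be applied to bits stored at scale $\rho$.

\emph{Change of scale.} If $0\le\rho'\le\rho$, then $b\rho'=\min\{b\rho,\rho'\}$.

\emph{Multiplication.} If $|y|\le\rho$, then $by=\max\{-b\rho,\min\{y,b\rho\}\}$. Linear combinations of such terms give the product of $y$ with any stored integer.

\emph{Division.} Let an integer $1\le d<2^P$ be stored, and put $R:=P+\lceil\log_2(2/\beta^2)\rceil$. A Boolean circuit computes the integers $s$ and $e$ with $2^R=sd+e$ and $0\le e<d$. Let $e_0,\dots,e_{P-1}$ be the digits of $e$. The equation
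\[
 t=2^{-R}s\rho+\sum_{i=0}^{P-1}2^{i-R}\min\{t,e_i\rho\}
\]
has the form \eqref{eq:loop}. At $t=\rho/d$ its right-hand side is $2^{-R}(sd+e)t=t$. So its unique solution is $\rho/d$.

\emph{Reading digits.} Suppose $y/\rho$ belongs to $[0,2^{p+2})$ and has fractional part at most $1-\delta$. For $i=p+1,p,\dots,0$, compute
\[
 y_i:=\max\big\{0,\min\{\rho,\ \rho+\delta^{-1}(y-2^i\rho)\}\big\},
\]
and then replace $y$ by $y-2^iy_i$. At each step either $y/\rho\ge2^i$ and $y_i=\rho$, or $y/\rho\le2^i-\delta$ and $y_i=0$. The fractional part of $y/\rho$ does not change. Hence the $y_i$ store the integer part of the initial value of $y/\rho$.

The program for a seed has $m$ stages. Suppose the seed is good for $c$ and the first $j-1$ stages have produced $c^j$. Stage $j$ computes $\rho_j=\max_i\max\{c^j_i,-c^j_i\}$. Consider first the case $\rho_j>0$. The stage stores $k^j$ at scale $\rho_j$ by reading the digits of the numbers $2^p(c^j_i+\rho_j)+\theta_j\rho_j$. It brings $k^1,\dots,k^{j-1}$ down to this scale, which is possible by Lemma~\ref{lem:ft}. It then applies a Boolean circuit that computes $z^j$, $d_j$, and the numerator and positive denominator of $r_j$ from $k^1,\dots,k^j$. This circuit consists of polynomial-time computations and two copies of the given circuit. Multiplication now yields $c^{j+1}$ by \eqref{eq:residual}, and a division followed by a multiplication yields $\rho_jr_j$.

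If $\rho_j=0$, then $c^j$ and all the rescaled bits are zero. Programs have no constant terms, so the same instructions return $c^{j+1}=0$ and contribute zero. By \eqref{eq:sum}, the sum of the contributions of the $m$ stages is $f(c)$.
\end{proof}

\begin{cor}\label{cor:char}
For a sequence of functions $f_m:\R^m\to\R$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item there are terminal-cost MDPs of size $m^{O(1)}$ with $f_m(c)=\gamma[\tv_c(s_1)-\tv_c(s_0)]$ for all $c\in\R^m$;
\item $f_m$ is $m^{O(1)}$-piecewise linear, and its values at integer vectors with $b$-bit entries are computed by Boolean circuits of size $(mb)^{O(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:general} shows that (ii) implies (i). Conversely, $\tv_c(s)$ is a minimum of finitely many linear functions of $c$, whose coefficients have polynomial length by Cramer's rule. At integer vectors it is computed in polynomial time by linear programming.
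\end{proof}

\begin{rem}
Statement (ii) holds for $f(c)=\min_{z\in P}c\cdot z$ whenever the polytope $P$ has vertices of polynomial length and admits polynomial-time linear optimization. The function $c\mapsto\gamma\tv_c(s_i)$ has the same form for a linear image $P_i$ of the polytope of discounted occupation measures. Thus (i) says that $P+P_0=P_1$, where $P_0$ and $P_1$ have extended formulations of polynomial size. In the terminology of Hertrich and Loho~\cite{hl}, every such $P$ has polynomial virtual extension complexity. This includes the matching polytope, whose ordinary extension complexity is exponential~\cite{rothvoss}.
\end{rem}

\section{Undiscounted total costs}\label{sec:total}

A \emph{discounted extension} of a game is a terminal-cost MDP, together with a constant $\gamma>0$, whose state space contains $\X$ and a reference state $\tl$, and whose action set at each $x\in\X$ is $A(x)$. All of its states are controlled by one minimizer.

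\begin{thm}\label{thm:total}
Every finite game with rational transition rates that satisfies Assumption~T has a discounted extension such that, for all $c\in\R^m$ and $x\in\X$:
\begin{enumerate}[(i)]
\item $v(x)=\gamma[\tv_c(x)-\tv_c(\tl)]$;
\item the set of $\beta$-optimal actions at $x$ is $A^*(x)$; hence the restrictions to $\X$ of the $\beta$-optimal policies are exactly the total-cost optimal policies.
\end{enumerate}
The extension has size $T(L^{O(1)})^{O(1)}$, and a randomized algorithm constructs it within such a time bound with probability at least $1-2^{-L}$. By Proposition~\ref{prp:T}, this bound is $L^{O(1)}$ for MDPs and $2^{O(\log^2L)}$ for games.
\end{thm}
\begin{proof}
For each state-action pair, consider the following function of $c$:
\begin{equation}\label{eq:F}
 f_{x,a}(c):=v(x)+\Big|c(x,a)+\sum_yq(y|x,a)v(y)-v(x)\Big| .
\end{equation}
By \eqref{eq:toe}, whoever owns $x$, the minimum of $f_{x,a}(c)$ over $a\in A(x)$ is $v(x)$, and it is attained exactly on $A^*(x)$.

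The value $v$ is continuous in $c$, since it is a minimum of maxima of linear functions. For each $c$ it equals $(I-Q_\phi)^{-1}c_\phi$ for some $\phi$. By Cramer's rule, the functions $f_{x,a}$ are $L^{O(1)}$-piecewise linear. At an integer vector of polynomial length they are evaluated by applying the HV transformation and solving one discounted game. This takes time $T(L^{O(1)})^{O(1)}$, so a circuit of such size can be constructed for the task.

Theorem~\ref{thm:general} gives a terminal-cost MDP with $f_{x,a}(c)=\gamma'[\tv_c(s_{x,a})-\tv_c(s_0)]$. Add the states of $\X$ and the state $\tl$. Let action $a$ at $x$ lead to $s_{x,a}$, and let the only action at $\tl$ lead to $s_0$, at no cost. Then $\tv_c(x)=\beta\min_a\tv_c(s_{x,a})$ and $\tv_c(\tl)=\beta\tv_c(s_0)$. Both statements follow with $\gamma:=\gamma'/\beta$.
\end{proof}

\begin{rem}
The theorem covers discounted models with any rational discount factor $\alpha<1$, by taking the rates $\alpha q$. If the extension has $\tilde m$ state-action pairs, then by Scherrer~\cite[Theorem~3]{scherrer} Howard's algorithm solves it in at most $\tilde m\lceil(1-\beta)^{-1}\log(1-\beta)^{-1}\rceil=O(\tilde m)$ iterations, for all real costs and all initial policies.
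\end{rem}

\section{Average costs per unit time}\label{sec:average}

In this section the transition rates are stochastic. The following unichain condition is needed only for the statements about relative values and policies. It does not require any state to be recurrent under all policies.

\begin{asmpU}
For every $\phi\in\F$, the matrix $Q_\phi$ has exactly one recurrent class.
\end{asmpU}

Fix a state $x_*$, and consider the optimality equation for a constant $w$ and a function $h$,
\begin{equation}\label{eq:aoe}
 w+h(x)=\opt_{a\in A(x)}\Big[c(x,a)+\sum_yq(y|x,a)h(y)\Big],\quad x\in\X,\qquad h(x_*)=0.
\end{equation}
For any solution, $w$ is the value at every state, and any policy that selects actions from the sets $A^*_{\rm av}(x)$ attaining the optimum is optimal. The next lemma collects standard facts in the form needed here.

\begin{lem}\label{lem:average}
The values $w(x)$ are $L^{O(1)}$-piecewise linear functions of $c$. At an integer vector $c$ they can be computed in polynomial time from the solution of one discounted game of polynomial length. Under Assumption~U, equation \eqref{eq:aoe} has a unique solution, and the same statements hold for $h(x)$.
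\end{lem}
\begin{proof}
For any $c$, some policy $\phi$ is $\alpha$-optimal along a sequence $\alpha\uparrow1$. Since $(1-\alpha)v_\alpha^\psi\to w^\psi$ for every $\psi\in\F$, we have $w=w^\phi$. Under Assumption~U, the function $v_\alpha^\phi-v_\alpha^\phi(x_*)$ converges to the unique $h^\phi$ with $w^\phi+h^\phi=c_\phi+Q_\phi h^\phi$ and $h^\phi(x_*)=0$. Passing to the limit in the discounted optimality equation shows that $(w^\phi,h^\phi)$ solves \eqref{eq:aoe}. Both $w^\phi$ and $h^\phi$ are linear in $c$. Their coefficients are found by solving linear systems and have polynomial length.

Let $h$ and $h'$ be two solutions. Choose actions attaining the optimum for $h'$ at the minimizer's states, and for $h$ at the maximizer's states. The resulting policy $\psi$ satisfies $h-h'\le Q_\psi(h-h')$, so the set where $h-h'$ is largest is closed under $\psi$. By symmetry, the set where it is smallest is closed under some policy. If these sets were disjoint, one policy would leave both closed, contrary to Assumption~U. Hence $h=h'$.

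The function $w(x)$ is continuous in $c$ as a minimum of maxima of linear functions. The function $h$ is locally bounded in $c$, and it has a closed graph by uniqueness, so it is continuous as well.

Finally, let $c$ be an integer vector. For all $\phi$, $x$, and $a$, the product
\[
 \det(I-\alpha Q_\phi)\Big[c(x,a)+\alpha\sum_yq(y|x,a)v_\alpha^\phi(y)-v_\alpha^\phi(x)\Big]
\]
is a polynomial in $1-\alpha$ whose degree and coefficient lengths are polynomially bounded. By Cauchy's bound on nonzero roots, all these polynomials have constant sign on $[\alpha_0,1)$, where $\alpha_0=1-2^{-b}$ and $b$ is a fixed polynomial in the length of the input. An $\alpha_0$-optimal policy, which is read off from $v_{\alpha_0}$, is therefore $\alpha$-optimal for all $\alpha\in[\alpha_0,1)$. It yields $w$ and $h$ as above.
\end{proof}

\begin{thm}\label{thm:average}
Every finite game with rational stochastic transition rates has a discounted extension, containing a further state $\hat x$ for each $x\in\X$, such that for all $c\in\R^m$ and $x\in\X$:
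\begin{enumerate}[(i)]
\item $w(x)=\gamma[\tv_c(\hat x)-\tv_c(\tl)]$;
\item if Assumption~U holds, then the solution of \eqref{eq:aoe} satisfies $h(x)=\gamma[\tv_c(x)-\tv_c(\tl)]$, and the set of $\beta$-optimal actions at $x$ is $A^*_{\rm av}(x)$; hence the restriction to $\X$ of every $\beta$-optimal policy is average-cost optimal.
\end{enumerate}
The bounds on the size and on the randomized construction are those of Theorem~\ref{thm:total}.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:average}, Theorem~\ref{thm:general} applies to the functions $w(x)$. Under Assumption~U we include also the functions
\[
 f_{x,a}(c):=h(x)+\Big|c(x,a)+\sum_yq(y|x,a)h(y)-w-h(x)\Big| ,
\]
and otherwise we put $f_{x,a}:=0$. Attach $\X$ and $\tl$ as in the proof of Theorem~\ref{thm:total}. Let the only action at $\hat x$ lead to the state representing $w(x)$. The conclusions follow as before.
\end{proof}

\begin{rem}
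Without Assumption~U, it may be impossible to make all $\beta$-optimal policies restrict to optimal ones. Consider an MDP with two states, where at state $i$ one may stay at cost $c_i$ or move to the other state at cost~$1$. If $c_1<c_2<1$, every optimal policy moves at state~2. If $c_2<c_1<1$, every optimal policy moves at state~1. In a discounted extension, the set of costs for which a given action is optimal is closed. So at $c_1=c_2=0$ moving would be $\beta$-optimal at both states. That policy has average cost $1$, whereas the value is $0$.
\end{rem}

\section{Reductions without subtraction}\label{sec:lower}

Let $f(c)$ be the value of a game at a given state. A \emph{monotone reduction} of $f$ is a finite discounted game with a state $s_0$ at which the value is $f(c)$ for all $c\in\R^m$, and in which action $u$ at state $s$ costs $\lambda(s,u)\cdot c$ for a vector $\lambda(s,u)\ge0$. These vectors, the transition probabilities $\tilde p$, and the discount factor $\tilde\beta\in(0,1)$ do not depend on $c$, but they are otherwise arbitrary and may be irrational. Let $M$ be the number of state-action pairs of the reduction. The reductions of the total and the average cost in~\cite{veinott,ross,ag,fh} are monotone.

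\subsection{Three games}

Let $n\ge1$ and $\epsilon\in[0,1/2]$. For $i=1,\dots,n$, the minimizer owns a state $x_i$ and the maximizer owns a state $y_i$. At $x_i$, the action $\mathrm{skip}_i$ leads to $x_{i+1}$, and $\mathrm{pass}_i$ leads to $y_i$. At $y_i$, the action $\mathrm{go}_i$ leads to $x_{i+1}$, and the other action is $\mathrm{exit}_i$. The state $x_{n+1}$ has one action, which leads to $x_1$ with probability $1-\epsilon$. The initial state is $x_1$. The description is completed in three ways.
\begin{enumerate}[(A)]
\item Here $\epsilon=0$, and $\mathrm{exit}_i$ leads to an absorbing state of its own, whose only action is $\mathrm{loop}_i$. The criterion is the average cost.
\item Here $\epsilon>0$. The process terminates after each exit, and with probability $\epsilon$ after $x_{n+1}$. The criterion is the total cost.
\item This is (B) with termination replaced by a move to a state $\ell$. The only action at $\ell$ leads to $x_1$ with probability $\epsilon$, and back to $\ell$ otherwise. The criterion is the average cost.
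\end{enumerate}
Game (A) is deterministic and has $3n+1$ states. Under all policies, the expected lifetime in (B) and the expected time to reach $\ell$ in (C) are at most $K:=(2n+1)/\epsilon$. The HV and HV-AG transformations therefore give monotone reductions of (B) and (C) with $M=O(n)$ and $(1-\tilde\beta)^{-1}=K$.

\subsection{Results}

The \emph{net outflow} of a vector $z\in\R^m$ at $x$ is $\sum_az(x,a)-\sum_{y,a}q(x|y,a)z(y,a)$. Write $z\equiv z'$ if $z$ and $z'$ have the same net outflows at all states and, in games (A) and (C), also the same sum of coordinates. For a policy of the reduction, let $z_s\ge0$ be the expected discounted sum of the vectors $\lambda$ when the initial state is $s$.

\begin{lem}\label{lem:local}
Actions can be deleted from a monotone reduction of (A), (B), or (C) so that it remains a monotone reduction and, for each $s$, the equivalence class of $z_s$ does not depend on the policy. In (B), the net outflow of $z_{s_0}$ is one at $x_1$ and zero elsewhere. In (A) and (C), its net outflows are zero and its coordinates sum to one.
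\end{lem}
\begin{proof}
Let $\mathcal L$ be the space of cost vectors of the form $c'(x,a)=g+h(x)-\sum_yq(y|x,a)h(y)$, where $g=0$ in (B). Then $z\equiv z'$ means that $z-z'$ is orthogonal to $\mathcal L$. Adding $c'$ to the costs changes the cost of every policy by $h(x_1)$ in (B), and by $g$ in (A) and (C). Hence $f$ is linear on $\mathcal L$, and $f(c+c')=f(c)+f(c')$ for $c'\in\mathcal L$.

The values $\tv_c(s)$ of the reduction are continuous in $c$ and have finitely many linear pieces. Choose $c^0\in\mathcal L$ and vectors $b_s$ such that $\tv_c(s)=b_s\cdot c$ for all $s$ and all $c$ in a neighborhood of $c^0$ in $\mathcal L$. On this neighborhood, the function
\[
 \lambda(s,u)\cdot c+\tilde\beta\sum_t\tilde p(t|s,u)\tv_c(t)-\tv_c(s)
\]
is linear. It is nonnegative if $s$ belongs to the minimizer and nonpositive otherwise. So if it vanishes at $c^0$, it vanishes on the whole neighborhood. Delete all actions for which it does not vanish at $c^0$. Every state keeps an action, and the remaining actions satisfy
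\[
 b_s\equiv\lambda(s,u)+\tilde\beta\sum_t\tilde p(t|s,u)b_t .
\]
Iterating gives $z_s\equiv b_s$ for every remaining policy. Since $b_{s_0}\cdot c'=f(c')$ on $\mathcal L$, the statements about $z_{s_0}$ follow.

Let $f'$ be the value at $s_0$ after the deletion. By continuity, the deleted actions are not optimal for any $c\in\R^m$ near $c^0$, so $f'=f$ near $c^0$. For any $c\in\R^m$ and small $\eta>0$,
\[
 f(c^0)+\eta f'(c)=f'(c^0+\eta c)=f(c^0+\eta c)=f(c^0)+\eta f(c),
\]
where the first equality holds because $z_{s_0}\cdot c^0=f(c^0)$ for every remaining policy. Thus $f'=f$.
\end{proof}

\begin{thm}\label{thm:lower}
Every monotone reduction of game (A) has $M\ge2^n$. Every monotone reduction of game (B) or (C) satisfies
\[
 M\ge2^n\qquad\text{or}\qquad\frac{M}{1-\tilde\beta}\ge\frac{K}{8(n+1)(2n+1)} .
\]
\end{thm}
\begin{proof}
Suppose $M<2^n$, and delete actions as in Lemma~\ref{lem:local}.

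For $I\subseteq\{1,\dots,n\}$, let $U_I$ consist of $\mathrm{skip}_i$ for $i\in I$ and of $\mathrm{pass}_i$, $\mathrm{go}_i$, $\mathrm{exit}_i$, $\mathrm{loop}_i$ for $i\notin I$. Let $V_I$ consist of $\mathrm{exit}_i$, $\mathrm{loop}_i$ for $i\in I$ and of $\mathrm{go}_i$ for $i\notin I$. The loops are omitted in (B) and (C). The minimizer avoids $U_I$ by passing exactly on $I$, and the maximizer avoids $V_I$ by exiting exactly outside $I$. Hence $f(\mathbf 1_{U_I})=f(-\mathbf 1_{V_I})=0$.

In the reduction, let $\sigma_I$ be optimal for the minimizer when $c=\mathbf 1_{U_I}$, and let $\tau_I$ be optimal for the maximizer when $c=-\mathbf 1_{V_I}$. For $c=\mathbf 1_{U_I}$ all costs in the reduction are nonnegative, and the value at $s_0$ is zero. Therefore $\lambda(s,u)$ vanishes on $U_I$ for every pair $(s,u)$ that can be reached from $s_0$ when the minimizer uses $\sigma_I$, whatever the opponent does. The same holds for $\tau_I$ and $V_I$.

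Say that $I$ \emph{uses} a state, or a state-action pair, if it is reached from $s_0$ with positive probability under $(\sigma_I,\tau_I)$. Write $z_t^{I,J}$ for the vector $z_t$ of the policy $(\sigma_I,\tau_J)$. We have shown that
\begin{equation}\label{eq:vanish}
 z_t^{I,J}\ \text{vanishes on}\ U_I\cup V_J\quad\text{if $I$ and $J$ both use $t$}.
\end{equation}
Since $M<2^n$, there is a set $I$ such that every pair used by $I$ is also used by another set. Fix this $I$ and write $z_t:=z_t^{I,I}$. By \eqref{eq:vanish}, $z_t$ vanishes on all exits and loops whenever $I$ uses $t$. For $z\ge0$ define
\[
 r_i(z):=z(\mathrm{skip}_i)+z(\mathrm{go}_i)+z(\mathrm{exit}_i),\qquad r(z):=\min_{1\le i\le n}r_i(z).
\]

Let $(s,u)$ be used by $I$ and by $J\ne I$, and let $i$ belong to exactly one of these sets. Then $U_I\cup U_J$ contains $\mathrm{skip}_i$, $\mathrm{go}_i$, and $\mathrm{exit}_i$, so $r_i(\lambda(s,u))=0$. We claim that
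\begin{equation}\label{eq:claim}
 r_i(z_t)\le r(z_t)+4\epsilon\|z_t\|_1\qquad\text{whenever}\ \tilde p(t|s,u)>0.
\end{equation}
Such a state $t$ is used by both sets. Let $z':=z_t^{I,J}$ if $i\in I$, and $z':=z_t^{J,I}$ if $i\in J$. Put $E:=\sum_jz'(\mathrm{exit}_j)$. By \eqref{eq:vanish}, $z'$ vanishes on $\mathrm{skip}_i$ and $\mathrm{go}_i$, so $r_i(z')\le E$. By Lemma~\ref{lem:local}, $z'\equiv z_t$. For $1\le j<n$, the net outflows of any vector $z$ at $x_{j+1}$ and $y_{j+1}$ add up to $r_{j+1}(z)-r_j(z)+z(\mathrm{exit}_j)$. Summing these identities for $z_t$ and for $z'$ gives
\[
 r_i(z_t)-r_j(z_t)\le r_i(z')-r_j(z')+E\le2E,\qquad j=1,\dots,n.
\]
It remains to bound $E$. In (A), the net outflows at the absorbing states show that $E=0$. In (B), the sum of all net outflows of $z'$ is at least $E$, and that of $z_t$ is at most $\epsilon\|z_t\|_1$. In (C), the net outflow at $\ell$ is at most $\epsilon\|z'\|_1-E$ for $z'$ and at least $-\epsilon\|z_t\|_1$ for $z_t$, while $\|z'\|_1=\|z_t\|_1$. In all cases $E\le2\epsilon\|z_t\|_1$, which proves \eqref{eq:claim}.

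Let $P$ be the transition matrix of $(\sigma_I,\tau_I)$ on the states used by $I$, and let $F(s):=\|z_s\|_1$. Since $z_s=\lambda(s,u)+\tilde\beta\sum_tP(s,t)z_t$, we have $\tilde\beta PF\le F$, and \eqref{eq:claim} gives
\[
 r(z_s)\le r_i(z_s)\le\tilde\beta\sum_tP(s,t)\big[r(z_t)+4\epsilon F(t)\big].
\]
With $G:=\sum_{k\ge0}(\tilde\beta P)^k$, iteration yields $r(z_{s_0})\le4\epsilon\sum_tG(s_0,t)F(t)$. If $\nu_t$ is the time of the first visit to $t$, then $G(s_0,t)\le\mathbb E[\tilde\beta^{\nu_t}]/(1-\tilde\beta)$. Moreover, $\tilde\beta PF\le F$ and optional stopping imply $\mathbb E[\tilde\beta^{\nu_t}]F(t)\le F(s_0)$. Therefore
\begin{equation}\label{eq:last}
 r(z_{s_0})\le\frac{4\epsilon M}{1-\tilde\beta}\,F(s_0).
\end{equation}

Finally, $z_{s_0}$ is nonzero, vanishes on exits and loops, and has the net outflows stated in Lemma~\ref{lem:local}. So all the numbers $r_j(z_{s_0})$ equal $r(z_{s_0})$. The coordinate at $x_{n+1}$, and in (C) the coordinate at $\ell$, also equal $r(z_{s_0})$, and $z_{s_0}(\mathrm{pass}_j)=z_{s_0}(\mathrm{go}_j)\le r(z_{s_0})$. Thus $0<F(s_0)\le(2n+2)r(z_{s_0})$, and \eqref{eq:last} gives $1\le8(n+1)\epsilon M/(1-\tilde\beta)$. This is impossible in (A), and it is the asserted inequality in (B) and (C).
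\end{proof}

\begin{rem}
The value of game (A) is easy to compute. For a threshold $g\in\{-\infty,c(\mathrm{loop}_1),\dots,c(\mathrm{loop}_n)\}$, let $w_g$ be the least mean cost of a cycle through $x_1$ that passes only at indices with $c(\mathrm{loop}_i)\le g$. The value is $\min_g\max\{g,w_g\}$, and each $w_g$ is found in polynomial time. By Theorem~\ref{thm:general}, and without using~\cite{openai}, this value is a multiple of the difference of two values of one MDP of polynomial size with discount factor $1/2$. A single subtraction therefore lowers the required size from exponential to polynomial.
\end{rem}

\end{document}
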